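\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\fs}{\mathfrak s}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Universality thresholds]
{Universality thresholds for random matrices with $k$-wise independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The local eigenvalue statistics of an $n\times n$ Wigner matrix are
universal. We ask whether this persists when the entries are only $k$-wise
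independent. For symmetrically distributed subgaussian entries, the
Tracy--Widom law holds whenever $k/n^{1/3}\to\infty$. For entries with the
marginals of the Gaussian unitary ensemble (GUE), no weaker condition on $k$
guarantees it. At a fixed energy in the bulk, the threshold has order $n$.
Subgaussian entries yield the sine process if $k/n\to\infty$, whereas with
GUE marginals this can fail when $k$ is a small multiple of $n$. If $k=o(n)$,
then every point process on the line is the local limit, at that energy, of
matrices with $k$-wise independent GUE entries. For Gaussian entries, the
sufficient condition $k/n\to\infty$ extends to all ten symmetry classes (at
the origin, under a bound on the chiral index).
\end{abstract}

\maketitle

\section{Introduction}

The universality theorems of random matrix theory were first proved for
matrices with independent entries, and one would like to know how much of
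this hypothesis they require. Schenker and Schulz-Baldes (\cite{SSB}) studied
this question for the semicircle law. They put an equivalence relation on the
index pairs, subject to some counting conditions, and ask that any $j$
entries from $j$ different classes be independent. Hofmann-Credner and Stolz
(\cite{HS}) carried this approach over to sample covariance matrices and to
the ten symmetry classes attached to the classical symmetric spaces. Much
more general patterns of dependence can now be handled (\cite{BvH}), and local
statistics are known to be universal when correlations decay (\cite{EKS}).

These results restrict which entries may depend on each other. There is a
second way to weaken the hypothesis of \cite{SSB,HS}. The moment calculations
in these papers involve only boundedly many entries at a time, so one may
restrict the number $j$. Call an hermitian random matrix $X$ a
\emph{$k$-copy} of $W$ if any $k$ entries of $X$ have the same joint law as
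the corresponding entries of $W$. If $W$ has independent entries on and above
the diagonal, this says that those of $X$ have the same marginals and are
$k$-wise independent. Wigner's argument gives the mean semicircle law for
$k$-copies as soon as $k=k(n)\to\infty$. Limited independence has been
studied for the semicircle law in \cite{SXT} and for random graphs in
\cite{AN}. Our subject is the amount that is needed for local statistics.

By a \emph{Wigner matrix} we mean an $n\times n$ hermitian matrix
$W_n=n^{-1/2}(a(p,q))$ of one of two kinds. Either the $a(p,q)$, $p\le q$,
are real and i.i.d.\ with variance $1$ ($\beta=1$). Or the real and imaginary
parts of the $a(p,q)$, $p<q$, are i.i.d.\ with variance $1/2$ and independent
of the diagonal, whose entries are i.i.d.\ with variance $1$ ($\beta=2$). All
laws are centered, subgaussian and independent of $n$. The GUE is the
Gaussian case with $\beta=2$. We work in two regimes:
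\[
\text{\emph{bulk}: } |E|<2,\ h=n^{-1};\qquad
\text{\emph{edge}: } E=2,\ h=n^{-2/3}.
\]
If $X$ has eigenvalues $E+ht_1,\dots,E+ht_n$, set
$\Xi(X)=\sum_j\delta_{t_j}$. The following is due to Bourgade, Erd\H{o}s, Yau
and Yin (\cite{BEYY}) in the bulk and to Soshnikov (\cite{So1}) at the edge.

\begin{theorem}\label{known}
Let $W_n$ be a Wigner matrix. In the bulk, $\Xi(W_n)$ converges in
distribution to the $\mathrm{Sine}_\beta$ process of intensity
$\sqrt{4-E^2}/(2\pi)$. At the edge, if the entries are symmetrically
distributed, $\Xi(W_n)$ converges to the $\mathrm{Airy}_\beta$ process, and
$n^{2/3}(\lambda_{\max}(W_n)-2)$ converges to the Tracy--Widom law
$\mathrm{TW}_\beta$.
\end{theorem}

We prove three statements about $k$-copies.

\begin{itemize}
\item[(A)] The conclusions of Theorem \ref{known} pass to all $k$-copies if
$k/n\to\infty$ in the bulk, and if $k/n^{1/3}\to\infty$ at the edge (Theorem
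\ref{suff}).

\item[(B)] For the GUE, the condition at the edge is also necessary. In the
bulk, some $k$-copies of the GUE fail to yield the sine process whenever
$\limsup k/n<(4-E^2)/8$ (Theorem \ref{nec}).

\item[(C)] If $k=o(n)$, then every point process on $\R$ is the bulk limit at
$E$ of some sequence of $k$-copies of the GUE (Theorem \ref{any}).
\end{itemize}

So a matrix may be indistinguishable from the GUE on every set of $n/\log n$
entries, while its eigenvalues near $E$ approach a Poisson process or a
lattice.

Statement (A) comes from polynomial approximation, and at the edge it is close
to the surface in the work of Feldheim and Sodin (\cite{FS}). The main
results are (B) and (C). Their difficulty is that $k$-wise independence
prescribes joint laws exactly, so that matching moments, or matching laws
approximately, is not enough. We construct unitarily invariant matrices whose
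principal submatrices of a given size $m\ge 2k$ have exactly the same law as
in the GUE. To this end, we add a random point to the GUE spectrum and then
delete a point. It turns out that the submatrices depend only on the first
$m$ moments of the rule by which the point is deleted. This reduces the
problem to a moment problem on the line. For $m=1$ the underlying identity is
the knot insertion formula for B-splines (\cite{Boe}); the link between
submatrices and splines is explained in \cite{Ol}. Moment problems and linear
programming were applied to $k$-wise independent bits in \cite{BGP}.

Our counterexamples have complex Gaussian entries and concern a single
energy. We prove no lower bound for real or discrete entries, or for
statistics averaged over the energy. Nor do we decide whether $k=Cn$ suffices
in the bulk for some large constant $C$.

Section \ref{notat} collects facts about the GUE. Section \ref{secsuff}
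contains (A), along with a version for the Gaussian ensembles of all ten
symmetry classes that includes the origin. The deletion identity and (B) are
proved in Section \ref{secnec}, and (C) in Section \ref{secany}.

\section{Background and notation}\label{notat}

Write $\jb t=(1+t^2)^{1/2}$, $\tr=n^{-1}\Tr$ and $\Xi(X,f)=\sum_jf(t_j)$.
Point processes are locally finite, and their convergence refers to the vague
topology. Constants $c,C>0$ do not depend on $n$.

For the GUE, we regard $\Xi(W_n)$ as an $n$-point set $\lambda\subset\R$ and
denote its law by $P=P_n$. With $w(t)=\exp(-n(E+ht)^2/2)$ and $\Delta$ the
Vandermonde determinant, its density is
\begin{equation}\label{dens}
F(\lambda)=Z_n^{-1}\,\Delta(\lambda)^2\prod_{y\in\lambda}w(y).
\end{equation}
Let $\cP_N=\{p\sqrt w:\deg p<N\}\subset L^2(\R)$, and let $K_N$ be the kernel
of the orthogonal projection onto $\cP_N$. Then $\lambda$ is determinantal
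with kernel $K_n$. In both regimes,
\begin{equation}\label{kb}
K_n(t,t)\le C\jb t^{1/2},\qquad
\partial_1\partial_2K_n(t,t)\le C\jb t^{3/2}.
\end{equation}
Moreover, $K_n(t,t)\le C$ in the bulk, and $K_n(t,t)\le Ce^{-t}$ for $t\ge0$
at the edge. To see this, let $\phi_j$ be the normalized Hermite functions.
Mehler's formula for $\sum_je^{-(2j+1)\tau}\phi_j(u)\phi_j(u')$ gives, for
$0<\tau\le1$,
\[
\sum_{j<n}\phi_j(u)^2\le\tau^{-1/2}\exp(2n\tau-u^2\tanh\tau),
\]
and the same bound, multiplied by $\tau^{-1}+u^2\tau^2$, for
$\sum_{j<n}\phi_j'(u)^2$. Take $\tau^{-1}=\max(n^{1/3},2n-u^2)$. Since
$\tanh\tau\ge\tau-\tau^3/3$, the exponent is at most
$2-\frac12n^{-1/3}(u^2-2n)_+$. Now substitute $u=\sqrt{n/2}\,(E+ht)$.

By the Cauchy--Schwarz inequality, \eqref{kb} implies
\begin{equation}\label{pw}
|\psi(t)|+|\psi'(t)|\le C\jb t\,\|\psi\|_2\qquad(\psi\in\cP_n).
\end{equation}
The classical asymptotics of Hermite functions (see \cite[Ch.~3]{AGZ}) show
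that, locally uniformly,
\begin{equation}\label{kl}
K_{n-m}(s,t)\to
\begin{cases}
\dfrac{\sin b(s-t)}{\pi(s-t)}&\text{in the bulk},\\[3mm]
\int_\alpha^\infty\Ai(s+u)\Ai(t+u)\,du&\text{at the edge}.
\end{cases}
\end{equation}
Here $m/n\to\alpha\in[0,1-E^2/4)$ and $b=(1-\alpha-E^2/4)^{1/2}$ in the bulk,
while $m/n^{1/3}\to\alpha\in[0,\infty)$ at the edge. Both limit kernels are
strictly positive definite, because distinct exponentials, and distinct
translates of $\Ai$, are linearly independent. Taking linear combinations of
the functions $K_{n-m}(\cdot,\tau_l)$, we obtain for such $m$:
\begin{itemize}
\item[(I)] Fix distinct points $\tau_1,\dots,\tau_r$. For large $n$, any
values $u_l$ at $\tau_l$ are attained by some $\psi\in\cP_{n-m}$ with
$\|\psi\|_2\le C\max_l|u_l|$.
\end{itemize}
For an interval $J$, the variance of $\#(\lambda\cap J)$ is at most its mean.
Hence
\begin{equation}\label{empty}
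\PP(\lambda\cap J=\emptyset)\le\Big(\int_JK_n(t,t)\,dt\Big)^{-1}.
\end{equation}

Finally, let $\Sigma$ be the determinantal process with the sine kernel in
\eqref{kl}. For real $f\in L^1\cap L^\infty$ put
$\hat f(\xi)=\int f(t)e^{-it\xi}dt$. The linear statistic $\Sigma(f)$
satisfies
\begin{equation}\label{var}
\E\,\Sigma(f)=\frac b\pi\hat f(0),\qquad
\operatorname{Var}\Sigma(f)=\frac1{4\pi^2}\int\min(|\xi|,2b)\,|\hat f(\xi)|^2d\xi .
\end{equation}
The cumulant formula and the main combinatorial lemma of \cite{So2} give:
\begin{itemize}
\item[(S)] If $r\ge3$ and $\hat f$ is supported in $[-b/r,b/r]$, then the
$r$th cumulant of $\Sigma(f)$ vanishes.
\end{itemize}

\section{Sufficient conditions and the ten symmetry classes}\label{secsuff}

\begin{theorem}\label{suff}
Let $X_n$ be a $k$-copy of a Wigner matrix $W_n$. If $k/n\to\infty$, the bulk
statement of Theorem \ref{known} holds for $X_n$. If $k/n^{1/3}\to\infty$ and
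the entries are symmetrically distributed, so do the edge statements.
\end{theorem}

We deduce this from a comparison lemma in which $W_n$ is any $n\times n$
hermitian random matrix. In its bulk case we allow every $E\in\R$. Put
$Y(W)=\sum_j\jb{t_j}^{-2}$. The hypotheses are as follows.
\begin{itemize}
\item[(T1)] $\limsup_n\|Y(W_n)\|_{L^r}<\infty$ for every $r$. At the edge,
the same holds for $-W_n$.
\item[(T2)] In the bulk, $\PP(\|W_n\|\ge x)\le e^{-cnx^2}$ for $x\ge C$. At
the edge, $\PP(\|W_n\|\ge2+hs)\le Ce^{-cs^{3/2}}$ for $s\ge0$.
\item[(T3)] $\Xi(W_n)$ converges in distribution to a point process $\Xi$,
and the law of $\Xi(f)$ is determined by its moments for all $f\in C_c(\R)$.
\end{itemize}

\begin{lemma}\label{transfer}
Assume (T1)--(T3). Let $X_n$ be a $k$-copy of $W_n$, where $k/n\to\infty$ in
the bulk and $k/n^{1/3}\to\infty$ at the edge. Then $\Xi(X_n)\to\Xi$ in
distribution. At the edge, $(\|X_n\|-2)_+/h$ is bounded in probability.
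\end{lemma}

\begin{proof}
Let $M$ be large, and put
\[
(\Lambda,D)=(M,\lceil M^{3/2}n\rceil)\ \text{ in the bulk},\qquad
(\Lambda,D)=(2+hM,\lceil M^{3/4}n^{1/3}\rceil)\ \text{ at the edge}.
\]
Write $x=E+ht$ and $T(x)=T_D(x/\Lambda)$, where $T_D$ is the Chebyshev
polynomial. We first show that
\begin{equation}\label{normX}
\lim_{M\to\infty}\limsup_n\PP(\|X_n\|>\Lambda)=0 .
\end{equation}
In the bulk this follows from $\E\Tr X_n^{2n}=\E\Tr W_n^{2n}\le nC^{2n}$. At
the edge, take $d=\lceil n^{1/3}\rceil$ and the nonnegative polynomial
$q(t)=(T_d(x/2)-1)^2/t^2$. For $s\ge0$ and $|x|\le2+hs$ we have
$q(t)\le C\jb t^{-2}e^{C\sqrt s}$. By (T1) and (T2),
$\E\,\Xi(X_n,q)=\E\,\Xi(W_n,q)$ is bounded. On the other hand, $q$ increases
for $t>0$, and $q(M)\to(\cosh\sqrt M-1)^2/M^2$. Markov's inequality, applied
to $X_n$ and $-X_n$, yields \eqref{normX}.

Next let $Z=\max(1,T(\|W_n\|)^2)$. For $x\ge\Lambda$ we have
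$T(x)\le\exp(4M^{1/2}nx)$ in the bulk, and
$T(x)\le\exp(2M^{3/4}t^{1/2})\le\exp(2t^{5/4})$ at the edge. So (T2) implies
\begin{equation}\label{Z}
\limsup_n\|Z\|_{L^r}\le2\qquad\text{for }M\ge M(r).
\end{equation}

For $\im\zeta>0$ consider the polynomial
\[
p_\zeta(t)=|t-\zeta|^{-2}\,\Big|1-\frac{T(x)}{T(E+h\zeta)}\Big|^2
\qquad(t\in\R),
\]
of degree at most $2D$. If $E+h\zeta=\Lambda\cos\theta$, then
$|T(E+h\zeta)|\ge\sinh(D|\im\theta|)$. As $n\to\infty$, the quantity
$D|\im\theta|$ tends to $M^{3/2}(M^2-E^2)^{-1/2}\im\zeta$ in the bulk and to
$M^{3/4}|\im\sqrt{M-\zeta}|$ at the edge. Both limits tend to infinity with
$M$. The functions $\jb t^2|t-\zeta|^{-2}$ are multiples of the Poisson
kernels of the circle $\R\cup\{\infty\}$, so their span is uniformly dense in
the continuous functions on it. Given $f\in C_c(\R)$ and $\eps\in(0,\frac12)$,
we therefore find, for all large $M$ and then all large $n$, a linear
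combination $p$ of the $p_\zeta$ such that
\[
|f(t)-p(t)|+|\jb t^{-2}-p_i(t)|\le\eps\jb t^{-2}\max(1,T(x)^2)
\qquad(t\in\R).
\]
By (T1) and \eqref{Z}, $\|\Xi(W_n,f-p)\|_{L^r}\le C_r\eps$ and
$\E\,\Xi(X_n,p_i)=\E\,\Xi(W_n,p_i)\le C$, with constants independent of
$\eps$ and of the large number $M$. If $\|X_n\|\le\Lambda$, then
$|\Xi(X_n,f-p)|\le2\eps\,\Xi(X_n,p_i)$.

Now let $\eps\to0$ and $M\to\infty$ sufficiently slowly with $n$. We obtain
polynomials $p^{(n)}$ of degree $o(k)$ such that $\Xi(W_n,f-p^{(n)})\to0$ in
every $L^r$ and $\Xi(X_n,f-p^{(n)})\to0$ in probability. Each moment of
$\Xi(X_n,p^{(n)})$ eventually equals that of $\Xi(W_n,p^{(n)})$, which tends
to that of $\Xi(f)$ by (T1) and (T3). Hence $\Xi(X_n,f)\to\Xi(f)$ in
distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
Let $\fs(z)=\tr(W_n-z)^{-1}$, and let $\fs_0$ be the Stieltjes transform of
the semicircle law. By \cite[Thm.~1]{CMS} for $\beta=2$ and
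\cite[Thm.~1.1]{GNT} for $\beta=1$, for every $r$ there are $R\ge1$ and $C$
such that
\[
\|(\fs-\fs_0)(E+i\eta)\|_{L^r}\le\frac C{n\eta}
\qquad(|E|\le2,\ R/n\le\eta\le1,\ n\text{ large}).
\]
We have $Y(W_n)\le Rnh\im\fs(E+iRh)$ and $\im\fs_0(2+i\eta)\le C\sqrt\eta$,
so (T1) follows. The first bound in (T2) is the usual net estimate for
subgaussian matrices. The second is proved in \cite[Sec.~V.2]{FS}. The sine
and Airy processes are determinantal or Pfaffian with locally bounded
kernels. By Hadamard's inequality, their counts in bounded sets have
exponential moments. So (T3) follows from Theorem \ref{known}. Lemma
\ref{transfer} now gives the convergence of $\Xi(X_n)$, and its last
assertion allows us to pass to the largest eigenvalue.
\end{proof}

We turn to the ten matrix spaces listed in \cite[Sec.~2]{HS}, and continue to
write $n$ for the matrix size. Each of them consists of the hermitian
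matrices fixed by a group $\cG$ of order $1$, $2$ or $4$. The nontrivial
elements of $\cG$ have the form $A\mapsto\pm UA^{T}U^*$ with $U$ unitary,
except for at most one of the form $A\mapsto-\Gamma A\Gamma$ with $\Gamma$
hermitian and unitary. We call $\Tr\Gamma$ the \emph{chiral index}. It can be
nonzero only in the classes AIII, BDI and CII, where it measures the shape of
the off-diagonal block. Up to scaling, the Gaussian ensemble of the class is
\[
W_n=|\cG|^{-1/2}\sum_{\gamma\in\cG}\gamma(H_n),\qquad H_n\text{ from the GUE}.
\]

\begin{theorem}\label{ten}
Let $W_n$ be the Gaussian ensemble of any of the ten classes, $E\in\R$ and
$h=1/n$. If $E=0$, assume that the chiral index is bounded. Let $X_n$ be a
$k$-copy of $W_n$ with $k/n\to\infty$. Along any sequence of $n$ for which
$\Xi(W_n)$ converges in distribution, $\Xi(X_n)$ converges to the same limit.
\end{theorem}

\begin{proof}
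(T2) holds since $\|W_n\|\le2\|H_n\|$. Put $z=E+i/n$, $G=(W_n-z)^{-1}$ and
$\fs=\tr G$, so that $Y(W_n)=\im\fs$. For (T1) and (T3) it suffices to show
that $\|\fs\|_{L^{2r}}\le C\sqrt r$.

For deterministic $A$ let
$S(A)=\E W_nAW_n=\sum_\gamma\E H_nA\gamma(H_n)$. The summands are
$(\tr A)I$, $-\tr(A\Gamma)\Gamma$ and $\pm n^{-1}(AU)^TU^*$, according to the
type of $\gamma$. Since $\Tr\Gamma W_n^j=0$ for $j\ge1$, the number
$\tr\Gamma G=-\Tr\Gamma/(nz)$ is bounded. Moreover $\tr|G|^2=n\im\fs$ and
$\tr|G|^4\le n^3\im\fs$. Hence $\tr(S(G)G)=\fs^2+O(1+|\fs|)$. For an
independent copy $W'$ of $W_n$, we have
$\E'|\tr W'A|^2\le4n^{-2}\tr|A|^2$, and so
$\E'|\tr(W'G)\tr(W'G^2)|\le4|\fs|$. Multiply the identity
$1+z\fs=\tr W_nG$ by $\fs^{r-2}\bar\fs^{\,r}$, where $r\ge2$, and integrate
by parts. This yields
\[
\E|\fs|^{2r}\le C\,\E|\fs|^{2r-1}+Cr\,\E|\fs|^{2r-2},
\]
and the claim follows from H\"older's inequality.
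\end{proof}

\section{Corners of invariant ensembles}\label{secnec}

From now on, $W_n$ is the GUE.

\begin{theorem}\label{nec}
\begin{itemize}
\item[(i)] If $\liminf k/n^{1/3}<\infty$, there are $k$-copies $X_n$ of the
GUE such that $n^{2/3}(\lambda_{\max}(X_n)-2)$ does not converge to
$\mathrm{TW}_2$.
\item[(ii)] If $|E|<2$ and $\limsup k/n<(4-E^2)/8$, there are $k$-copies
$X_n$ of the GUE such that $\Xi(X_n)$ does not converge to the sine process
of Theorem \ref{known}.
\end{itemize}
\end{theorem}

To a probability measure $\nu$ on $n$-point sets we attach the matrix
$X=U\diag(E+h\lambda)U^*$, where $\lambda\sim\nu$ and $U$ is an independent
Haar unitary. Let $\cN_m$ be the set of those $\nu$ for which the upper left
$m\times m$ corner of $X$ has the same law as that of $W_n$. This set is
convex and contains $P$. Any $k$ entries lie in a principal submatrix of size
at most $2k$. By unitary invariance, $X$ is therefore a $k$-copy of the GUE
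whenever $\nu\in\cN_m$ and $m\ge2k$.

Throughout, $\mu$ denotes a set of $n+1$ real points. Call $v:\mu\to\R$
\emph{$m$-null} if $\sum_{y\in\mu}v(y)p(y)=0$ for all polynomials $p$ of
degree at most $m$. For any $v$, define a signed measure on $n$-point sets by
\[
[\mu,v]=\sum_{y\in\mu}v(y)\,\delta_{\mu\setminus y}.
\]

\begin{lemma}\label{del}
Let $\nu\in\cN_m$. Suppose that $\nu'$ is a nonnegative measure and that
$\nu'-\nu$ is an absolutely convergent integral of measures $[\mu,v]$ with
$m$-null $v$. Then $\nu'\in\cN_m$.
\end{lemma}

\begin{proof}
Let $A$ be hermitian and supported in the $m\times m$ corner. The expansion
of the Harish-Chandra--Itzykson--Zuber integral in Schur functions reads
\[
\int e^{i\Tr(AU\diag(\lambda)U^*)}dU
=\sum_\kappa c_{\kappa,n}\,s_\kappa(A)\,s_\kappa(\lambda),
\]
with coefficients that depend on neither $A$ nor $\lambda$. Since $A$ has
rank at most $m$, only partitions $\kappa$ with at most $m$ parts contribute.
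For these, the Jacobi--Trudi identity (\cite[I.3]{Mac}) expresses $s_\kappa$
as an $m\times m$ determinant of complete symmetric functions $h_j$. But
\[
h_j(\mu\setminus y)=h_j(\mu)-y\,h_{j-1}(\mu).
\]
So for fixed $\mu$, the function $y\mapsto s_\kappa(\mu\setminus y)$ is a
polynomial of degree at most $m$. Thus $[\mu,v]$ contributes nothing to the
Fourier transform of the law of the corner. It also has total mass zero.
\end{proof}

It remains to find null functions that preserve positivity. For a finite set
$\zeta$ put $\psi_\zeta(t)=\sqrt{w(t)}\prod_{y\in\zeta}(t-y)$, and for
$y\in\mu$ put $\omega_\mu(y)=\psi_\mu'(y)^2$. Define $F$ on sets of any size
by \eqref{dens}, with the same constant $Z_n$. Then
\begin{equation}\label{Fdel}
F(\mu\setminus y)=F(\mu)/\omega_\mu(y).
\end{equation}
Fix a bounded interval $I$ and a probability density $g_0$ that vanishes on
$I$. Set
\[
g(t)=\frac13\Big(\frac{1_I(t)}{|I|}+\frac1{\pi\jb t^2}+g_0(t)\Big),\qquad
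\sigma_\mu=\sum_{y\in\mu}\frac{g(y)}{\omega_\mu(y)},\qquad
a_\mu(y)=\frac{g(y)}{\sigma_\mu\,\omega_\mu(y)} .
\]
Suppose that $\lambda\sim P$, that $x$ is independent with density $g$, and
that $\mu=\lambda\cup x$. By \eqref{Fdel}, $a_\mu$ is the conditional law of
$x$ given $\mu$. Hence
\begin{equation}\label{back}
\iint[\mu,a_\mu]\,P(d\lambda)\,g(x)\,dx=P .
\end{equation}
We also need an identity of Georgii--Nguyen--Zessin type (cf.\ \cite{NZ}).
For $\Theta\ge0$, and again with $\mu=\lambda\cup x$,
\begin{equation}\label{swap}
\int\E\sum_{y\in\lambda}\Theta(\mu,x,y)\frac{\omega_\mu(x)}{\omega_\mu(y)}\,dx
=\int\E\sum_{y\in\lambda}\Theta(\mu,y,x)\,dx .
\end{equation}
Indeed, by \eqref{Fdel} both sides equal
$\int F(\mu)\sum_{x\ne y\in\mu}\Theta(\mu,x,y)\,\omega_\mu(y)^{-1}d\mu$.

In the lemmas below, probabilities refer to the following experiment:
$\lambda\sim P$, the point $x$ is independent and \emph{uniform on $I$}, and
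\[
\mu=\lambda\cup x,\qquad\Omega=\omega_\mu(x)=\psi_\lambda(x)^2 .
\]
Note that $\omega_\mu(y)=(x-y)^2\psi_\lambda'(y)^2$ for $y\in\lambda$.

\begin{lemma}\label{weights}
Fix $R$. On the event $x<\max\lambda$, the following are bounded in
probability as $n\to\infty$, uniformly in $g_0$:
\[
\text{\rm(a) }\Omega\,\sigma_\mu,\qquad
\text{\rm(b) }\max_{y\in\mu}\frac{\omega_\mu(y)}{\Omega\,\jb y^{8}},\qquad
\text{\rm(c) }\max_{y\in\mu,\,|y|\le R}\ \frac1\Omega
\int\frac{\psi_\mu(t)^2}{(t-y)^2}\,\frac{dt}{\jb t^4}.
\]
In the bulk, this event has probability tending to one.
\end{lemma}

\begin{proof}
We have $\Omega\sigma_\mu=g(x)+\sum_{y\in\lambda}g(y)\Omega/\omega_\mu(y)$.
By \eqref{swap}, the sum has mean $\E\,\#(\lambda\cap I)/|I|\le C$. This
proves (a).

For (b), we use that
$F(\zeta\cup\{s,t\})=F(\zeta)\psi_\zeta(s)^2\psi_\zeta(t)^2(s-t)^2$ for sets
$\zeta$ of $n-2$ points. Integration over $\zeta$ gives the two-point
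function $\rho_2(s,t)=K_n(s,s)K_n(t,t)-K_n(s,t)^2$. So by \eqref{kb},
\[
\varrho(t):=\int F(\zeta)\psi_\zeta(t)^4d\zeta
=\lim_{s\to t}\frac{\rho_2(s,t)}{(s-t)^2}
\le K_n(t,t)\,\partial_1\partial_2K_n(t,t)\le C\jb t^2 .
\]
If $\lambda=\zeta\cup\{s,t\}$, then
$\psi_\lambda'(t)^2/\psi_\lambda'(s)^2=\psi_\zeta(t)^2/\psi_\zeta(s)^2$.
Therefore, for every $R'$,
\begin{equation}\label{two}
\E\sum_{\substack{s\ne t\in\lambda\\|s|\le R'}}
\jb t^{-6}\frac{\psi_\lambda'(t)^2}{\psi_\lambda'(s)^2}
=\int_{-R'}^{R'}\!\int\jb t^{-6}(s-t)^2\varrho(t)\,dt\,ds\le C_{R'} .
\end{equation}
Let $y_1<x<y_2$ be the neighbours of $x$ in $\lambda$. By \eqref{kl},
\eqref{empty} and the bounds on $K_n$, they exist with probability tending to
one (at the edge, apart from the event $x>\max\lambda$), and $|y_1|$, $|y_2|$
and $\operatorname{dist}(x,\lambda)^{-1}$ are bounded in probability. The
function $|\psi_\lambda(t)/((t-y_1)(t-y_2))|$ is log-concave on $[y_1,y_2]$,
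so its minimum there is attained at an endpoint. Hence
\[
\Omega\ge\tfrac14\operatorname{dist}(x,\lambda)^2\min_{j=1,2}\psi_\lambda'(y_j)^2 .
\]
Together with \eqref{two}, this shows that
$\max_{y\in\lambda}\jb y^{-6}\psi_\lambda'(y)^2/\Omega$ is bounded in
probability, and (b) follows.

Finally, \eqref{swap} with $\Theta=\jb x^{-2}1_{\{|y|\le R'\}}$ gives
\[
\E\sum_{y\in\lambda,\,|y|\le R'}\frac1{\psi_\lambda'(y)^2}
\int\frac{\psi_\lambda(t)^2}{(t-y)^2}\frac{dt}{\jb t^2}
=2R'\int\frac{K_n(t,t)}{\jb t^2}\,dt\le C_{R'} .
\]
Since $\psi_\mu(t)=(t-x)\psi_\lambda(t)$, this and the preceding bound on
$\psi_\lambda'(y)^2/\Omega$ prove (c) for $y\in\lambda$. For $y=x$ use in
addition that $|t-y_1|\le2\jb{y_1}\jb t$.
\end{proof}

Our null functions come from the duality of polynomials on a finite set (cf.\
\cite{Bor}). Let $\Pi(t)=\prod_{l=1}^7(t+l)$, and let $\cP_N^0$ consist of
those $\psi\in\cP_N$ that vanish at the zeros of $\Pi$. For $\psi\in\cP_n^0$
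define
\[
v_\psi(y)=\frac{(\psi/\Pi)(y)}{\psi_\mu'(y)}\qquad(y\in\mu).
\]

\begin{lemma}\label{null}
If $\psi\in\cP_{n-m}^0$, then $v_\psi$ is $m$-null. If the quantities (a) and
(b) are at most $C_0$, then for all $\psi\in\cP_n^0$ and $y\in\mu$,
\[
|v_\psi(y)|\le C\,\|\psi\|_2\,\Omega^{-1/2}a_\mu(y),\qquad C=C(C_0).
\]
\end{lemma}

\begin{proof}
Let $\chi(t)=\prod_{y\in\mu}(t-y)$. By Lagrange interpolation,
$\sum_yq(y)/\chi'(y)=0$ whenever $\deg q\le n-1$. For $\psi\in\cP_{n-m}^0$ we
have $v_\psi=p/\chi'$ with $\deg p\le n-m-1$, which gives the first claim. By
\eqref{pw}, $|\psi/\Pi|\le C\|\psi\|_2\jb t^{-6}$ on all of $\R$. Since
$g(y)\ge c\jb y^{-2}$,
\[
\frac{|v_\psi(y)|}{a_\mu(y)}
=|(\psi/\Pi)(y)|\,\frac{\sigma_\mu\,\omega_\mu(y)^{1/2}}{g(y)}
\le C\|\psi\|_2\,\jb y^{-6+4+2}\,\Omega^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
In case (i) choose $\alpha<\infty$ such that
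$m=\lfloor\alpha n^{1/3}\rfloor\ge2k$ for infinitely many $n$. In case (ii)
choose $\alpha<1-E^2/4$ such that $m=\lfloor\alpha n\rfloor\ge2k$ for large
$n$. We consider only large such $n$, and take $X_n=W_n$ for all others.

Let $I=[-1,0]$. Put $A=(0,1)$ in the bulk, and $A=(s,\infty)$ with $s>0$
large at the edge. In both cases $\limsup\E\,\#(\lambda\cap A)<1$. By (I),
there are $\psi\in\cP_{n-m}^0$ of bounded norm which equal $1$ at a fixed
point of $A$. By \eqref{pw}, $\psi\ge\frac12$ on a fixed bounded interval
$A_0\subset A$. Since $\rho_2(s,t)\le K_n(s,s)K_n(t,t)$, the probability that
$\lambda\cap A$ consists of a single point, which lies in $A_0$, is at least
\begin{equation}\label{single}
\E\,\#(\lambda\cap A_0)\,\big(1-\E\,\#(\lambda\cap A)\big)\ge c .
\end{equation}

If $\mu\cap A=\{y\}$ with $y\in A_0$, let $u(\mu)$ be the real number $u$
that maximizes $u\,v_\psi(y)$ subject to $a_\mu+u\,v_\psi\ge0$. For all other
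$\mu$ let $u(\mu)=0$. By \eqref{back} and Lemmas \ref{del} and \ref{null},
\[
\nu=\iint[\mu,\,a_\mu+u(\mu)v_\psi]\,P(d\lambda)\,g(x)\,dx
\]
belongs to $\cN_m$. By construction,
\[
\nu(\lambda\cap A=\emptyset)-P(\lambda\cap A=\emptyset)
=\iint u(\mu)\,v_\psi(y)\,P(d\lambda)\,g(x)\,dx ,
\]
and the integrand is nonnegative. We have $g\ge1_I/3$. So \eqref{single} and
Lemma \ref{weights} provide a set of pairs $(\lambda,x)$ of measure at least
$c$ on which $\mu\cap A=\{y\}\subset A_0$ and (a), (b) are bounded. There,
Lemma \ref{null} gives $|u(\mu)|\ge c\,\Omega^{1/2}$, while (b) gives
$|v_\psi(y)|\ge c\,\Omega^{-1/2}$. Thus the probability that $A$ contains no
point exceeds its GUE value by a positive constant. This proves both
assertions.
\end{proof}

\section{Arbitrary statistics in the bulk}\label{secany}

\begin{theorem}\label{any}
Let $|E|<2$ and $m=o(n)$, and let $\Xi$ be any point process on $\R$. There
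are unitarily invariant hermitian matrices $X_n$ such that every principal
$m\times m$ submatrix of $X_n$ has the same law as in the GUE, and
$\Xi(X_n)\to\Xi$ in distribution at the energy $E$. In particular, for every
$k=o(n)$, the process $\Xi$ is the limit for a sequence of $k$-copies of the
GUE.
\end{theorem}

We work in the bulk, with $m=o(n)$. The aim is to show that, having inserted
$x$, we may delete any nearby point $y$ with probability almost one. This
changes the moments of the deletion rule, and we restore them by using the
weight that $a_\mu$ gives to distant points. The first lemma finds distant
points of unusually large weight.

\begin{lemma}\label{far}
For every $\eps>0$ there is $L$ with the following property. For all
$\kappa,R>0$ there is a bounded set $B\subset\{|t|\ge R\}$ of Lebesgue
measure $L$ such that, for large $n$,
\[
\PP\big(\psi_\lambda'(z)^2\le\Omega/\kappa\ \text{ for some }
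z\in\lambda\cap B\big)\ge1-\eps .
\]
\end{lemma}

\begin{proof}
Let $\ell(t)=\log(1+t^2)$ and
$\Phi(t)=\log w(t)+\sum_{y\in\lambda}\ell(t-y)$. Then
$\psi_\lambda'(z)^2\le e^{\Phi(z)}$ for $z\in\lambda$. For a large number $S$
and $1\le j\le J$, consider
\[
D_j=\Phi(x+jS)+\Phi(x-jS)-2\Phi(x).
\]
We have $D_j=\sum_yf_j(y-x)-j^2S^2/n$, where
$f_j(t)=\ell(t+jS)+\ell(t-jS)-2\ell(t)$ decays like $t^{-2}$. Since
$K_n(t,t)\le C$ and the sine process $\Sigma$ is stationary, the vector
$(D_j)$ converges in distribution to $(\Sigma(f_j))$ as $n\to\infty$. Now
\[
\hat f_j(\xi)=4\pi e^{-|\xi|}\,\frac{1-\cos(jS\xi)}{|\xi|}.
\]
By \eqref{var}, the $\Sigma(f_j)$ are centered, and their covariances are
$(8+4\delta_{ij}+o(1))\log S$ as $S\to\infty$. Multiply $\hat f_j(\xi)$ by
$\phi(\xi\log S)$, where $\phi$ is smooth, even, supported in $[-1,1]$ and
equal to $1$ near $0$. This changes $\Sigma(f_j)$ by a centered variable of
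variance $O(\log\log S)$. By (S), each cumulant of order $r\ge3$ of any
linear combination of the modified statistics vanishes for large $S$. Hence
\[
\big(\Sigma(f_j)/\sqrt{\log S}\big)_{j\le J}\ \to\
\big(\sqrt8\,Z_0+2Z_j\big)_{j\le J}
\]
in distribution, with independent standard Gaussians $Z_0,\dots,Z_J$. Fix $J$
so that some coordinate of the limit is negative with probability greater
than $1-\eps/2$. Then, for any $\kappa'$, all large $S$, and $n$ large
depending on $S$,
\begin{equation}\label{minD}
\PP\big(\min_{j\le J}D_j\le-\kappa'\big)\ge1-\eps/2 .
\end{equation}

It remains to pass from $\Phi$ to points of $\lambda$. The nonnegative
variable $\Phi(x)-\log\Omega=\sum_y\log(1+(x-y)^{-2})$ has bounded mean. Let
$t_0$ be one of the $2J$ points $x\pm jS$. By \eqref{kl} and \eqref{empty},
for large $n$ the set $\lambda$ meets both $[t_0-M,t_0]$ and $[t_0,t_0+M]$
with probability at least $1-C/M$. In that case we can choose $z\in\lambda$
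with $|z-t_0|\le M$ and $\Phi'(t_0)(z-t_0)\le0$. Then
\[
\Phi(z)\le\Phi(t_0)+M^2\sup_{|t-t_0|\le M}\ \sum_{y\in\lambda}\jb{t-y}^{-2},
\]
and the mean of the supremum is bounded in terms of $M$ alone. So there are
$M$ and $C_1$, independent of $S$, such that the following holds with
probability at least $1-\eps/2$ for large $n$. For every $j\le J$, some
$z\in\lambda$ within distance $M$ of $x+jS$ or $x-jS$ satisfies
\[
\log(\psi_\lambda'(z)^2/\Omega)\le D_j/2+C_1 .
\]
Apply \eqref{minD} with $\kappa'=2(C_1+\log\kappa)$, and take
$B=\bigcup_{0<|j|\le J}(jS+I+[-M,M])$. For large $S$, this set has measure
$L=2J(|I|+2M)$.
\end{proof}

From now on let $M\ge1$, $I\subset[-M,M]$ and $0<\eps<1$. We first solve the
moment problem up to degree $9$.

\begin{lemma}\label{nine}
There are a density $g_0$ and a number $R$ such that, for large $n$, the
following holds with probability at least $1-\eps$. For every
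$y\in\lambda\cap[-M,M]$ there is a $9$-null function $v$, supported in
$\mu\cap[-R,R]$, with
\begin{equation}\label{goal}
v\ \ge\ (1-\eps)\delta_y-\delta_x-\eps\,a_\mu .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{weights} and \eqref{empty}, there are $C_0$ and $R_1$,
independent of $g_0$, such that with probability at least $1-\eps/2$ we have
$\Omega\sigma_\mu\le C_0$, and $\lambda$ meets both intervals
$\pm[3M/\eps,R_1]$. Let $L$ be given by Lemma \ref{far} for $\eps/20$, and
let $\kappa$ be large. Applying that lemma ten times, we find sets
$B_1,\dots,B_{10}\subset\{|t|>M\}$ such that $|t'|\ge4|t|$ for $t\in B_j$,
$t'\in B_{j+1}$. Let $g_0$ be the uniform density on their union, and choose
$R\ge R_1$ such that they lie in $[-R,R]$. With probability at least
$1-\eps$, the above events occur and there are $z_j\in\lambda\cap B_j$ with
$\omega_\mu(z_j)\le4z_j^2\Omega/\kappa$. Since $g(z_j)\ge1/(30L)$,
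\begin{equation}\label{heavy}
z_j^2\,a_\mu(z_j)\ge\kappa_1:=\frac\kappa{120LC_0}\qquad(1\le j\le10).
\end{equation}

Put $\mu_R=\mu\cap[-R,R]$. Let $p(t)=\sum_{i\le9}p_it^i$ be nonnegative on
$\mu_R$, and write $a(p)=\sum_{z\in\mu_R}a_\mu(z)p(z)$. We claim that
\begin{equation}\label{harnack}
(1-\eps)\,p(y)\le p(x)+\eps\,a(p).
\end{equation}
We may assume that $p\ne0$. The ten discs with centres $z_j$ and radii
$|z_j|/2$ are disjoint, so one of them contains no root of $p$. Its centre
$z$ satisfies $|z-\rho|\ge(|z|+|\rho|)/5$ for every root $\rho$. Hence
$p(z)\ge5^{-9}\sum_i|p_i||z|^i$, and \eqref{heavy} gives
$\sum_{i\ge2}|p_i|\le5^9a(p)/\kappa_1$. Fix $\kappa$ so that
$\kappa_1\ge2\cdot5^9R_1^9/\eps$. Then on $[-R_1,R_1]$, the polynomial $p$
differs from an affine function by at most $\eps\,a(p)/2$. We can write
$x=(1-\theta)y+\theta y'$ with $y'\in\lambda$, $3M/\eps\le|y'|\le R_1$ and
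$0\le\theta\le\eps$. Therefore
\[
p(x)\ge(1-\theta)p(y)+\theta p(y')-\eps\,a(p)\ge(1-\eps)p(y)-\eps\,a(p),
\]
which is \eqref{harnack}.

By Farkas' lemma, there is a function $r\ge0$ on $\mu_R$ such that
\[
\sum_zr(z)p(z)=p(x)+\eps\,a(p)-(1-\eps)p(y)
\]
for all $p$ of degree at most $9$. Take
$v=r+(1-\eps)\delta_y-\delta_x-\eps\,a_\mu1_{\mu_R}$.
\end{proof}

The remaining moments can be corrected at negligible cost. This is the only
step that uses $m=o(n)$.

\begin{lemma}\label{mnull}
There is a density $g_0$ such that, for large $n$, the following holds with
probability at least $1-\eps$. For every $y\in\lambda\cap[-M,M]$ there is an
$m$-null function $v$ on $\mu$ that satisfies \eqref{goal}.
\end{lemma}

\begin{proof}
Take $g_0$, $R$ and a $9$-null function $v^0$ from Lemma \ref{nine}, applied
with $\eps/2$. After discarding a further event of probability $\eps/2$, we
may assume that (a), (b) and (c) are bounded. All estimates below are uniform
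on the remaining event. Since $v^0$ has sum zero, \eqref{goal} gives
$\sum_z|v^0(z)|\le4$. Put
\[
\psi^0(t)=\Pi(t)\,\psi_\mu(t)\sum_{z\in\mu}\frac{v^0(z)}{t-z}.
\]
As $v^0$ is $9$-null, the sum is $O(|t|^{-11})$ for $|t|\ge2R$. Hence
$\psi^0\in\cP_n^0$, and clearly $v_{\psi^0}=v^0$. For $|t|\ge2R$ we have
$\jb t|\psi^0(t)|\le C\jb t^{-2}|\psi_\mu(t)/(t-x)|$. Applying (c) to this
bound, and term by term for $|t|\le2R$, we obtain
\[
\|\jb t\psi^0\|_2\le C\,\Omega^{1/2}.
\]

Let $Q$ be the orthogonal projection with kernel $K_n-K_{n-m}$. Splitting
$\psi^0$ at $|t|=T$ and using a Hilbert--Schmidt bound, we find
\[
\|Q\psi^0\|_2\le C\,\Omega^{1/2}\Big(\frac1T+
\Big(\int_{-T}^T\big(K_n(t,t)-K_{n-m}(t,t)\big)\,dt\Big)^{1/2}\Big).
\]
For each fixed $T$ the integral tends to zero, by \eqref{kl} with $\alpha=0$.
So $\|Q\psi^0\|_2=o(\Omega^{1/2})$. By \eqref{pw}, the function
$\psi^0-Q\psi^0\in\cP_{n-m}$ is $o(\Omega^{1/2})$ at the zeros of $\Pi$.
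Removing these values by means of (I), we get $\psi\in\cP_{n-m}^0$ with
$\|\psi-\psi^0\|_2=o(\Omega^{1/2})$. By Lemma \ref{null}, $v=v_\psi$ is
$m$-null, and $|v-v^0|\le\frac\eps2a_\mu$ for large $n$.
\end{proof}

Among the functions $v$ in Lemma \ref{mnull} we select the one of least
Euclidean norm. It depends measurably on $(\lambda,x,y)$ and satisfies
$\sum_z|v(z)|\le4$.

Call a sequence $(Q_n)$ of laws on $n$-point sets \emph{reachable} if it is
contiguous to $(P_n)$ and its total variation distance from $\cN_m$ tends to
zero. For $s\in\R$ and a bounded interval $I$, the \emph{$(s,I)$-move}
deletes the smallest point $y>s$ of a configuration and inserts an
independent uniform point $x\in I$. If there is no such $y$, it does nothing.

\begin{lemma}\label{move}
The image of a reachable sequence under an $(s,I)$-move is reachable.
\end{lemma}

\begin{proof}
Under $P$, the point $y$ exists with probability tending to one and is
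bounded in probability. By contiguity, the same holds under $Q_n$.

We first check that the image is contiguous to $(P_n)$. Suppose that
$P_n(A_n)\to0$. By \eqref{swap} and the Cauchy--Schwarz inequality, for every
$M$,
\[
\E\sum_{z\in\lambda,\,|z|\le M}1_{A_n}(\mu\setminus z)\frac\Omega{\omega_\mu(z)}
=\frac{2M}{|I|}\,\E\big[1_{A_n}(\lambda)\,\#(\lambda\cap I)\big]\to0 .
\]
In view of Lemma \ref{weights}(b), the image of $P_n$ gives $A_n$ a
probability tending to zero. As $(Q_n)$ is contiguous to $(P_n)$, so does the
image of $Q_n$.

Now let $\nu_n\in\cN_m$ be at distance $o(1)$ from $Q_n$, and fix $\eps>0$.
There are $C,M\ge1$, with $I\subset[-M,M]$, such that the measure
$\min(Q_n,\nu_n,CP)$, restricted to $\{|y|\le M\}$, has mass at least
$1-\eps$ for large $n$. Take its product with the uniform law on $I$. Let
$\tau$ be the restriction of this product to the event of Lemma \ref{mnull},
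applied with $\eps/(3C)$. Then $\tau$ has mass at least $1-2\eps$, its first
marginal is at most $\nu_n$, and $\tau\le3C\,P(d\lambda)g(x)dx$. Put
$Q'=\int\delta_{\mu\setminus y}\,d\tau$. By \eqref{goal} and \eqref{back},
\[
\int[\mu,v]\,d\tau\ \ge\ (1-\eps)Q'-\nu_n-\eps P .
\]
Consequently,
\[
\nu':=(1-\eps)\nu_n+\eps P+(1-\eps)\int[\mu,v]\,d\tau\ \ge\ (1-\eps)^2Q'\ \ge\ 0 .
\]
By Lemma \ref{del}, $\nu'\in\cN_m$. The image of $Q_n$ also dominates $Q'$,
so its distance from $\nu'$ is at most $4\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{any}]
Let $\mathcal L$ be the set of laws of point processes that are weak limits
of sequences $\nu_n\in\cN_m$. It is convex, and it is closed by a diagonal
argument. Finite mixtures of deterministic finite configurations are weakly
dense among all laws of point processes. So it suffices to show that
$\mathcal L$ contains the law concentrated at a given configuration
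$\{u_1,\dots,u_r\}$.

Let $\eps>0$ and $M>\eps+\max_j|u_j|$. Start from the reachable sequence
$(P_n)$ and apply the $(-M,[M+1,M+2])$-move $N$ times. Afterwards $(-M,M]$ is
empty, unless it contained more than $N$ points at the outset. That has
probability at most $CM/N$, which is less than $\eps$ for a suitable fixed
$N$. Then apply the $(M,[u_j-\eps,u_j+\eps])$-moves for $j=1,\dots,r$. By
Lemma \ref{move}, the resulting sequence is reachable. So for large $n$ there
is $\nu_n\in\cN_m$ under which, with probability at least $1-2\eps$, the
interval $(-M,M]$ contains exactly $r$ points, and these lie within $\eps$ of
$u_1,\dots,u_r$ respectively. Letting $\eps\to0$ and $M\to\infty$ slowly with
$n$ completes the proof.
\end{proof}

\end{document}
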